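# WHEN IS ROBUSTNESS IN RESAMPLING AUTOMATIC?

Claude

*Autonomous unpublished manuscript*

Liu and Singh divided the resampling procedures for linear regression into efficient ones and robust ones, and observed that the robust ones are suggested by a model with i.i.d. pairs. We prove a general result behind this observation. Let the data be independent with laws $P_1,\dots,P_n$. Consider any test or confidence set that ignores their order and is asymptotically exact, uniformly, for i.i.d. samples from mixtures of the $P_i$. It stays exact for the heterogeneous sample if the centered overlap matrix of the $P_i$ has bounded Hilbert–Schmidt norm and its largest eigenvalue $\lambda$ is bounded away from 1. When the diagonal of this matrix is uniformly negligible, the two conditions are also necessary for all such procedures to stay exact. Under these conditions an i.i.d. error $\varepsilon$ grows to at most $C\varepsilon^\gamma$, with constants free of $n$, and no order of accuracy is lost if the i.i.d. coverage has a smooth uniform expansion to all orders. If the $\chi^2$ divergences of the $P_i$ from their average are bounded and $\varepsilon\to0$ subexponentially, the worst-case error is exactly $\varepsilon^{1-\lambda+o(1)}$. The results apply to regression with random covariates and bounded heteroscedasticity, whatever the estimator and the dimension.

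**1. Introduction.** Many procedures designed for i.i.d. data keep working when the observations have different distributions. Liu (1988) showed that the bootstrap for a common mean even keeps its second order accuracy. Liu and Singh (1992) examined the variance estimators used in linear regression and found two kinds. Those of type E, such as the classical bootstrap, are efficient under homogeneous errors. Those of type R, such as the jackknife and the paired bootstrap, survive heterogeneity. They remarked that type R may be thought of as coming from the model in which the pairs $(X_i,Y_i)$ are i.i.d. They also asked how the types show up in confidence intervals, and whether they persist in nonlinear regression, $L_1$ regression and $M$-estimation.

Robustness of this kind is usually established one class of procedures at a time, by redoing a linearization or an Edgeworth expansion without the assumption of a common law [see also Mammen (1993), Liu and Singh (1995) and Gonçalves and White (2004)]. Here we ask when it is a *consequence* of exactness in the i.i.d. model. We assume nothing about the form of the procedure except that it ignores the order of the data. It need not be smooth, asymptotically linear or asymptotically normal. We determine the arrays of laws for which exactness always carries over, provided no single law stands out from the rest. Under a bound on the $\chi^2$ divergences we also find the exact exponent by which accuracy can deteriorate. This addresses the robustness half of the classification. The main application is to random covariates, and Remark 1 explains what can and cannot be said about fixed designs.

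The closest earlier work is that of Han and Niles-Weed (2024), refined by Liang and Han (2025), on a problem that goes back to Hannan and Robbins (1955). They bound the $\chi^2$ divergence between a shuffled heterogeneous sample and an i.i.d. sample from the average law. Such a bound shows that rare symmetric events remain rare. It does not show that a coverage probability of 0.95 remains 0.95, since the two laws generally stay apart in total variation. We use their overlap matrix and their orthogonal expansion.

When the i.i.d. error is exactly zero, our conclusion is the classical polarization argument for completeness [cf. Halmos (1946)]. Equivalently, a shuffled sample is a signed mixture of i.i.d. samples [Kerns and Székely (2006)]. The mass of this signed mixture can be exponential in $n$, so it does not help with approximate procedures. The comparison of fixed with random nuisance parameters has also been studied for first order efficiency bounds, by Bickel and Klaassen (1986), Pfanzagl (1993) and Strasser (1996). Our main tool is analytic continuation in the mixing weights. Polyanskiy, Suresh and Wu (2017) use complex interpolation in a similar spirit for a different deconvolution problem.

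Section 2 contains the general theory. Section 3 treats regression, procedures known only to be pointwise exact, and higher order accuracy.

**2. From i.i.d. samples to heterogeneous samples.** Let $Z_1,\dots,Z_n$, $n\ge2$, be independent with laws $P_1,\dots,P_n$ on an arbitrary measurable space. The laws and the space may depend on $n$. Write $\mathbf P$ for the joint law, $\bar P=n^{-1}\sum P_i$, and $\mathcal H$ for the convex hull of $P_1,\dots,P_n$. Expectation under $\mathbf P$ is $E_{\mathbf P}$, expectation for an i.i.d. sample of size $n$ from $Q$ is $E_Q$, and $Qv=\int v\,dQ$. The norm in $L^2(\bar P)$ or $L^2(\bar P^n)$ is $\|\cdot\|$, and $|\cdot|$ is the Euclidean norm. The letters $c$ and $C$ denote positive constants that may change from line to line.

2.1. *The overlap matrix.* Choose versions $f_i=dP_i/d\bar P$ with $f_i\ge0$ and $\sum f_i=n$ everywhere. Put $g_i=f_i-1$ and

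$$A_{ij}=\frac1n\int g_ig_j\,d\bar P .$$

Then $A$ is nonnegative definite, $A\mathbf 1=0$, and $A+n^{-1}\mathbf 1\mathbf 1'$ is doubly stochastic. So the eigenvalues of $A$ lie in $[0,1]$. Let

$$\lambda=\text{the largest eigenvalue of }A,\qquad \tau=\operatorname{tr}A,\qquad \nu=\operatorname{tr}A^2\le\tau .$$

Note that $nA_{ii}=\chi^2(P_i\|\bar P)$. The number $\lambda$ is the maximum of $n^{-1}\sum(P_iv)^2$ subject to $\bar Pv=0$ and $\bar Pv^2=1$. Thus it is the largest share of the variance of a function of one observation that can be attributed to the index $i$.

2.2. *Symmetric procedures.* A procedure is represented by a symmetric function $\varphi(Z_1,\dots,Z_n)$. Typically $\varphi$ is the conditional probability, given the data, that a confidence set covers the true value or that a test rejects. Random resampling is therefore allowed.

DEFINITION. The array $(P_i)$ *transfers exactness* if, for every $\alpha\in[0,1]$ and every sequence of symmetric functions $\varphi_n$ with values in $[0,1]$,

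$$\sup_{Q\in\mathcal H}|E_Q\varphi_n-\alpha|\to0\quad\text{implies}\quad E_{\mathbf P}\varphi_n\to\alpha .$$

2.3. *Random mixtures.* For $u\in\mathbb C^n$ let $Gu=n^{-1}\sum u_ig_i$. Since $\sum|g_i|\le2n$,

$$n\|Gu\|^2=u^*Au,\qquad \|Gu\|_\infty\le2\|u\|_\infty. \tag{2.1}$$

If $u\in[-\frac12,\frac12]^n$ has average $\bar u$, then $1+Gu$ is the $\bar P$-density of

$$Q_u=n^{-1}\sum(1+u_i-\bar u)P_i\in\mathcal H .$$

We call a random vector $u$ *admissible* if its coordinates are i.i.d., have mean 0 and lie in $[-\frac12,\frac12]$.

THEOREM 1 (Dichotomy). (i) *If $\limsup\lambda<1$ and $\limsup\nu<\infty$, the array transfers exactness.*

(ii) *Suppose that $\nu\to\infty$, or that $\lambda\to1$ and $\max_iA_{ii}\to0$. Then there are symmetric events $D_n$ with $\mathbf P(D_n)\to1$ and $\sup_QQ^n(D_n)\to0$, the supremum being over all laws $Q$.*

*Consequently, when $\max_iA_{ii}\to0$, the conditions in* (i) *are necessary and sufficient.*

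THEOREM 2 (Transfer inequality). *Let $\lambda\le\lambda_0<1$ and $\gamma=(1-\lambda_0)/40$. If $\varphi$ is symmetric, $\|\varphi\|\le1$ and $|E_Q\varphi|\le\varepsilon$ for all $Q\in\mathcal H$, then*

$$|E_{\mathbf P}\varphi|\le Ce^{C\nu}\varepsilon^{\gamma},$$

*where $C$ depends only on $\lambda_0$. In place of the bound over $\mathcal H$, it is enough that $|E(E_{Q_u}\varphi)|\le\varepsilon$ for every admissible $u$.*

THEOREM 3 (Exact exponent). *Suppose that $\max_i\chi^2(P_i\|\bar P)\le B$ for a constant $B$. Define*

$$\Delta_n(\varepsilon)=\sup\Big\{|E_{\mathbf P}\varphi|:\ \varphi\text{ symmetric},\ |\varphi|\le1,\ \sup_{Q\in\mathcal H}|E_Q\varphi|\le\varepsilon\Big\}.$$

*If $\varepsilon_n\to0$ and $\log(1/\varepsilon_n)=o(n)$, then*

$$\Delta_n(\varepsilon_n)=\varepsilon_n^{\,1-\lambda+o(1)} .$$

We comment on these results before proving them. Under the condition $\max A_{ii}\to0$, Theorem 1 leaves two possibilities. Either the heterogeneity is harmless to every exact symmetric procedure, or, along a subsequence, the unordered sample can be told apart from all i.i.d. samples at once. Theorem 3 says that an i.i.d. coverage error of order $n^{-r}$ becomes at worst $n^{-r(1-\lambda)+o(1)}$. For every array that it covers, some symmetric test suffers this loss.

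A heuristic explains the statements. In suitable coordinates, the empirical process of an i.i.d. sample from a mixture near $\bar P$ behaves like $N(h,I)$. Under $\mathbf P$ it behaves like $N(0,I-A)$. The conditions in Theorem 1(i) are a uniform version of the Feldman–Hájek conditions for $N(0,I-A)$ and $N(0,I)$ to be equivalent. Passing from the first family to the second law means running the heat equation backward. The function $\cos tx$ has expectation at most $e^{-t^2/2}$ under every $N(h,1)$, and $e^{-(1-\lambda)t^2/2}$ under $N(0,1-\lambda)$. A normal approximation would be far too crude for Theorems 2 and 3, so we work with exact identities.

For a symmetric $\varphi$ and a bounded complex function $h$, define

$$F(h)=\int\varphi\prod_{j=1}^n\big(1+h(z_j)\big)\,d\bar P^n=\sum_{k=0}^nF_k(h),$$

where $F_k$ is homogeneous of degree $k$. Thus $F(Gu)=E_{Q_u}\varphi$ for $u\in[-\frac12,\frac12]^n$. By symmetry $E_{\mathbf P}\varphi=\int\varphi L\,d\bar P^n$, where $L$ is the average of $\prod_jf_{\pi(j)}(z_j)$ over permutations $\pi$. Expanding $f_i=1+g_i$ gives $L=\sum_{k=0}^nL_k$, with

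$$L_k=\frac{(n-k)!}{n!}\sum_{j_1<\dots<j_k}\ \sum_{i_1,\dots,i_k\text{ distinct}}g_{i_1}(z_{j_1})\cdots g_{i_k}(z_{j_k}).$$

Put $c_k=n^k(n-k)!/n!$. Then

$$\log c_k\le-n\int_0^{k/n}\log(1-x)\,dx\le k^2/n. \tag{2.2}$$

The first lemma expresses the heterogeneous sample through i.i.d. sampling with complex weights.

LEMMA 1. *Let $\xi=(\xi_1,\dots,\xi_n)$ have bounded i.i.d. complex coordinates with*

$$E\xi_1=1,\qquad E\xi_1^k=0\quad(k\ge2). \tag{2.3}$$

*Then*

$$\int\varphi L_k\,d\bar P^n=c_k\,EF_k(G\xi). \tag{2.4}$$

*Condition* (2.3) *can be met* (a) *with $|\xi_1|=2$, and* (b) *for any $\delta>0$, with $\xi_1$ bounded and $E|\xi_1-1|^2\le1+\delta$.*

PROOF. By (2.3), $E\xi_{i_1}\cdots\xi_{i_k}$ is 1 if the indices are distinct and 0 otherwise. This gives (2.4). For (a), let $\xi_1=2e^{i\vartheta}$, where $\vartheta$ has density $(1+\cos\vartheta)/2\pi$.

For (b), let $R\ge6$, $p=32/R^3$ and $\zeta=(1+i)/(1-p)$, so that $|\zeta|\le2$. Put mass $(1-p)/2$ at each of $\zeta$ and $\bar\zeta$. Spread the remaining mass over the points $Re^{i\vartheta}$ with density

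$$\frac1{2\pi}\Big(p-2(1-p)\sum_{k\ge3}R^{-k}\operatorname{Re}(\zeta^k)\cos k\vartheta\Big).$$

This is nonnegative because $2\sum_{k\ge3}(2/R)^k\le p$. The two atoms contribute 1 and 0 to the first two moments. The circle contributes nothing to these and cancels all the higher moments. Finally, $E|\xi_1-1|^2=2/(1-p)+pR^2-1\to1$ as $R\to\infty$. □

The next lemma is standard. We apply it to complex vectors by identifying $\mathbb C$ with $\mathbb R^2$, which doubles the squared Hilbert–Schmidt norm of a matrix.

LEMMA 2. *Let the real random vector $U$ consist of independent centered blocks, each of norm at most $b$. Let $\tilde U$ be an independent copy and $M$ a real matrix. Then*

$$Ee^{|MU|^2}\le e^{2b^2\|M\|_{\rm HS}^2}\quad\text{if }4b^2\|M\|_{\rm op}^2\le1,$$

$$Ee^{\tilde U'MU}\le e^{b^4\|M\|_{\rm HS}^2}\quad\text{if }2b^4\|M\|_{\rm op}^2\le1 .$$

PROOF. Hoeffding's lemma gives $Ee^{x'U}\le e^{b^2|x|^2/2}$. With an independent standard normal vector $N$,

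$$Ee^{|MU|^2}=Ee^{\sqrt2N'MU}\le Ee^{b^2|M'N|^2}=\det(I-2b^2MM')^{-1/2}.$$

Now use $-\log(1-x)\le2x$ on $[0,\frac12]$. The second bound follows from $Ee^{\tilde U'MU}\le Ee^{b^2|MU|^2/2}$. □

LEMMA 3. *If $\lambda\le\lambda_0<\theta<1$, then $\|L_k\|^2\le Ce^{C\nu}\theta^k$ for all $k$, where $C$ depends only on $\lambda_0$ and $\theta$.*

The Gaussian representation below and the treatment of large $k$ follow Han and Niles-Weed (2024), whose bounds involve $\tau$. That the squared eigenvalues are the relevant quantity is suggested by McCullagh (2014) and by the lower bound of Liang and Han (2025).

PROOF. Let $\rho=(\lambda_0+\theta)/2$ and $\kappa=\log(\theta/\rho)$. Let $w$ be a circular complex normal vector with $Eww^*=A/\rho$, so that $\sum w_i=0$. Let $S_k$ be the $k$th elementary symmetric polynomial. Terms of $L_k$ with different sets $\{j_1,\dots,j_k\}$ are orthogonal. Hence, by Wick's formula,

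$$\|L_k\|^2=c_k\sum_{|I|=|J|=k}\operatorname{per}A_{I,J}=c_k\rho^kE|S_k(w)|^2. \tag{2.5}$$

Suppose first that $k>\kappa n$. The arithmetic–geometric mean inequality gives $\prod|1+zw_i|^2\le(1+|z|^2|w|^2/n)^n$. By Cauchy's estimate,

$$|S_k(w)|^2\le\Big(\frac{|w|^2}n\Big)^k\inf_{x>0}\frac{(1+x)^n}{x^k}\le(n+1)\binom nk\Big(\frac{|w|^2}n\Big)^k .$$

Thus $c_k|S_k(w)|^2\le(n+1)e^{|w|^2}$. Since $\tau\le\sqrt{n\nu}$,

$$Ee^{|w|^2}=\det(I-A/\rho)^{-1}\le e^{C\tau}\le e^{\kappa^2n/2+C\nu}.$$

As $\rho^k\le\theta^ke^{-\kappa^2n}$, the lemma holds for these $k$.

For $k\le\kappa n$, (2.2) gives $c_k\rho^k\le\theta^k$. The variables $S_k(w)$ are orthogonal by circular symmetry, so it suffices to prove

$$E\prod|1+w_i|^2\le e^{C\nu}. \tag{2.6}$$

Fix $\delta>0$ with $(1+2\delta)\lambda_0<\rho$, and let $\eta>0$ be small. Write $w=a+r$ with independent circular normal vectors $a$ and $r$. Their covariances are the spectral parts of $A/\rho$ with eigenvalues $>\eta$ and $\le\eta$, respectively.

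Let $\mathcal E(z)=(1+z)e^{-z}$. Then $\prod(1+w_i)=\prod\mathcal E(w_i)$ and $|\mathcal E(z)|^2\le e^{|z|^2}$. Condition on $a$, and put $I=\{i:|a_i|>\frac12\}$, so that $|I|\le4|a|^2$. For $i\notin I$ let $y_i=r_i/(1+a_i)$, and note that $\mathcal E(w_i)=\mathcal E(a_i)\mathcal E(y_i)e^{-a_iy_i}$. Therefore

$$\prod|1+w_i|^2\le e^{(1+\delta)|a|^2}W_1W_2W_3,$$

where

$$W_1=\exp\Big\{(1+\delta^{-1})\sum_{i\in I}|r_i|^2\Big\},\quad W_2=\exp\Big\{-2\operatorname{Re}\sum_{i\notin I}a_iy_i\Big\},\quad W_3=\prod_{i\notin I}|\mathcal E(y_i)|^2 .$$

The conditional covariance $\Sigma$ of $y$ has $\|\Sigma\|_{\rm op}\le4\eta$ and $\|\Sigma\|_{\rm HS}^2\le16\nu/\rho^2$. For small $\eta$, Gaussian integration gives

$$E(W_1^3\mid a)\le e^{24(1+\delta^{-1})\eta|a|^2},\qquad E(W_2^3\mid a)\le e^{36\eta|a|^2}.$$

With $\xi_1$ from Lemma 1(a), $\mathcal E(z)=Ee^{z(\xi_1-1)}$. Hence $\mathcal E(z)^3=Ee^{zU_1}$, where $U_1$ is a sum of three independent copies of $\xi_1-1$. This variable is centered and bounded by 9. Let $U$ and $\tilde U$ be independent vectors of independent copies of $U_1$. Integrating over $y$ first and then using Lemma 2, we get for small $\eta$

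$$E(W_3^3\mid a)=E\exp\Big(\sum_{i,j}U_i\Sigma_{ij}\overline{\tilde U_j}\Big)\le e^{C\nu}.$$

Now fix $\eta$ small enough. By Hölder's inequality, the left side of (2.6) is at most $e^{C\nu}Ee^{(1+2\delta)|a|^2}$. The covariance of $a$ has rank at most $\nu/(\rho\eta)^2$ and norm at most $\lambda_0/\rho$. So the last expectation is at most $e^{C\nu}$. □

PROOF OF THEOREM 2. We use only the weaker hypothesis. Lemma 3 settles the case $\varepsilon\ge1$, and $\varepsilon=0$ follows by taking a limit. So let $0<\varepsilon<1$.

For an admissible $u$, consider the polynomial $p(z)=EF(zGu)$. On $[-1,1]$ we have $|p|\le\varepsilon$, since $zu$ is then admissible. Let $\tilde u$ be an independent copy of $u$. For $|z|\le1$, the Cauchy–Schwarz inequality and Lemma 2 give

$$|p(z)|^2\le\Big\|E\prod_j\big(1+zGu(z_j)\big)\Big\|^2=E\Big(1+\frac{|z|^2\,\tilde u'Au}{n}\Big)^n\le Ee^{|z|^2\tilde u'Au}\le e^{\nu/16}.$$

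Here the base of the $n$th power is positive, because $|\tilde u'Au|\le n/4$.

On the upper half disc, the harmonic function $\omega(z)=(2/\pi)\arg\{(1+z)/(1-z)\}$ equals 0 on the diameter and 1 on the arc. By the maximum principle, $\log|p|\le(1-\omega)\log\varepsilon+\omega\nu/32$. Also $\omega\le\frac12$ when $|z|\le\frac25$. The lower half disc is treated alike. So $|p|\le e^{\nu}\varepsilon^{1/2}$ for $|z|\le\frac25$, and Cauchy's estimate yields

$$|EF_k(Gu)|\le(5/2)^ke^{\nu}\varepsilon^{1/2}. \tag{2.7}$$

Take $\xi$ from Lemma 1(a). For each real $\vartheta$, the vector $u^\vartheta=\operatorname{Re}\{e^{-i\vartheta}(\xi-\mathbf 1)\}/6$ is admissible. Since $G\mathbf 1=0$, the coefficient of $e^{-ik\vartheta}$ in the trigonometric polynomial $EF_k(Gu^\vartheta)$ is $12^{-k}EF_k(G\xi)$. From (2.2), (2.4) and (2.7),

$$\Big|\int\varphi L_k\,d\bar P^n\Big|\le(30e)^ke^\nu\varepsilon^{1/2}.$$

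Let $K=\frac1{10}\log(1/\varepsilon)$. As $\log(30e)<4.5$, the terms with $k\le K$ contribute at most $2e^\nu\varepsilon^{1/20}$. By Lemma 3 with $\theta=(1+\lambda_0)/2$, the other terms contribute at most

$$\sum_{k>K}\|L_k\|\le Ce^{C\nu}e^{-(1-\theta)K/2}=Ce^{C\nu}\varepsilon^{\gamma}.\qquad\square$$

The remaining two proofs use the function that attains $\lambda$. Suppose $\lambda>0$, let $x$ be a real unit eigenvector for $\lambda$, and put $v=(n/\lambda)^{1/2}Gx$. Then $P_iv=(n\lambda)^{1/2}x_i$ and $\lambda x_i^2\le A_{ii}$. By (2.1),

$$\bar Pv=0,\quad\bar Pv^2=1,\quad\frac1n\sum(P_iv)^2=\lambda,\quad\|v\|_\infty\le\frac2\lambda\big(n\max_iA_{ii}\big)^{1/2}. \tag{2.8}$$

PROOF OF THEOREM 1. Part (i) is Theorem 2 applied to $\varphi_n-\alpha$. The final assertion follows by applying (ii) along a subsequence. It remains to prove (ii).

*The case $\nu\to\infty$.* Let $\ell(y,z)=n^{-2}\sum g_i(y)g_i(z)$. This kernel is nonnegative definite, and $|\ell|\le1$ because $\sum g_i(y)g_i(z)=\sum f_i(y)f_i(z)-n$. Put

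$$U=\sum_{i\ne j}\ell(Z_i,Z_j),\qquad V=\sum_{i\ne j}\ell^2(Z_i,Z_j),\qquad D_n=\{U\le-\nu/2,\ V\le\nu^{3/2}/4\}.$$

We have $\iint\ell\,dP_i\,dP_j=(A^2)_{ij}$ and $\sum_{i,j}\iint\ell^2\,dP_i\,dP_j=\nu$. Since $A\mathbf 1=0$, it follows that $E_{\mathbf P}U=-\nu$ and $E_{\mathbf P}V\le\nu$.

In the Hoeffding decomposition of $U$, the $i$th linear term is $-2\int\ell(Z_i,z)\,dP_i(z)$, centered. Its variance is at most $4\iint\ell^2\,dP_i\,dP_i$. The degenerate part has variance at most $2\sum_{i\ne j}\iint\ell^2\,dP_i\,dP_j$. So $\operatorname{Var}_{\mathbf P}U\le4\nu$, and $\mathbf P(D_n)\to1$.

Now let the sample be i.i.d. from any $Q$, and put $s^2=n^2\iint\ell^2\,dQ\,dQ$. Let $m$ be $\ell$ or $\ell^2$, and let $W$ be $U$ or $V$ accordingly. The operator $T$ on $L^2(Q)$ with kernel $m$ is nonnegative and has norm at most $s/n$. Hence $E_QW\ge0$ and $Q(T1)^2\le(s/n)\,Q(T1)$. The variance formula for $U$-statistics gives

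$$\operatorname{Var}_QW\le2n(n-1)\iint m^2\,dQ\,dQ+4n(n-1)(n-2)\,Q(T1)^2\le2s^2+4s\,E_QW .$$

If $s^2\ge\nu^{3/2}$, then $s^2/2\le E_QV\le s^2$, and Chebyshev's inequality gives $Q^n(D_n)\le16(2s^2+4s^3)/s^4$. If $s^2<\nu^{3/2}$, it gives

$$Q^n(D_n)\le\frac{2s^2+4s\,E_QU}{(E_QU+\nu/2)^2}\le\frac{8s^2}{\nu^2}+\frac{2s}\nu .$$

Both bounds tend to 0 uniformly in $Q$.

*The case $\lambda\to1$ and $\max A_{ii}\to0$.* By (2.8), $\|v\|_\infty=o(\sqrt n)$. Let

$$T_1=n^{-1/2}\sum v(Z_i),\qquad T_2=n^{-1}\sum v^2(Z_i),\qquad D_n=\{|T_1|\le(1-\lambda)^{1/4},\ T_2\ge\tfrac12\}.$$

Under $\mathbf P$, $T_1$ has mean 0 and variance $1-\lambda$, while $T_2$ has mean 1 and variance at most $\|v\|_\infty^2/n$. So $\mathbf P(D_n)\to1$.

Under $Q^n$ there are three possibilities.

- If $Qv^2\le\frac14$, then $Q^n(T_2\ge\frac12)\le4\|v\|_\infty^2/n$.
- If $\operatorname{Var}_Qv\ge\frac18$, the Berry–Esseen theorem gives $Q^n(D_n)\le C(1-\lambda)^{1/4}+C\|v\|_\infty/\sqrt n$.
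- Otherwise $(Qv)^2>\frac18>\operatorname{Var}_Qv$, and $Q^n(D_n)\le C/n$ by Chebyshev's inequality. □

PROOF OF THEOREM 3. Write $\varepsilon=\varepsilon_n$. By passing to subsequences we may assume that $\lambda$ converges to a limit $\lambda_\infty$.

*Upper bound.* If $\lambda_\infty=1$, it is enough that $\Delta_n\le1$. So let $\lambda_\infty<1$, and let $\varphi$ be as in the definition of $\Delta_n$. Define $t$ by $\varepsilon=e^{-t^2/2}$. Then $t\to\infty$ and $t=o(\sqrt n)$.

Fix $0<\delta<\min(\frac12,1-\lambda_\infty)$. Take $\xi$ from Lemma 1(b), with $|\xi_i|\le R$. Define constants $M$, $N$ and $\Lambda$ by

$$M=R/\delta,\qquad\sinh N=8(M+1),\qquad\Lambda=e^{N/\delta}/\delta .$$

A small $\eta>0$ will be chosen in terms of these. Let $\Pi$ be the spectral projection of $A$ for the eigenvalues above $\eta$. Its rank is at most $B/\eta$, since $\tau\le B$. Write $|u|_A=(u^*Au)^{1/2}$. The Cauchy–Schwarz inequality gives the first of the bounds

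$$\|Ax\|_\infty\le(B/n)^{1/2}|x|_A,\qquad\|\Pi u\|_\infty\le\eta^{-1}(B/n)^{1/2}|\Pi u|_A. \tag{2.9}$$

The second follows on writing $\Pi u=Ax$ with $x$ in the range of $\Pi$. Define a norm on $\mathbb C^n$ by

$$\mathcal N(u)=|\Pi u|_A+\Lambda|u-\Pi u|_A+t\|u\|_\infty/M .$$

*Step 1.* We show that for all large $n$,

$$|F(Gu)|\le\varepsilon\exp\{t\mathcal N(u)+10\delta t^2\}\qquad\text{whenever }\mathcal N(u)\le t. \tag{2.10}$$

Write $\Pi u=a+ib$ with $a$ and $b$ real. Put $r=u-\Pi u$, $y=|\Pi u|_A$ and $Y=t/\max(y,\delta t)$, so that $1\le Y\le1/\delta$. On the rectangle $|\operatorname{Re}z|\le\delta^{-3/2}$, $0\le\operatorname{Im}z\le Y$, consider the analytic curve

$$u(z)=a+zb+\frac{\cos Nz}{\cosh N}\operatorname{Re}r+\frac{\sin Nz}{\sinh N}\operatorname{Im}r .$$

It satisfies $u(i)=u$. By (2.9), $\|a\|_\infty$ and $\|b\|_\infty$ are $o(1)$ uniformly in $u$. Hence $\|r\|_\infty\le M+1$ for large $n$. On the real side of the rectangle, $u(z)$ is therefore real with $\|u(z)\|_\infty\le\frac12$, and so $|F(Gu(z))|\le\varepsilon$ there.

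For general $z$, write $Gu(z)=h_0+h_1$, where $h_0=G(a+b\operatorname{Re}z)$ is real. Both functions have $\bar P$-mean 0. By (2.1), $\|h_0\|_\infty\le\delta$ for large $n$, and

$$\sqrt n\,\|h_1\|\le Yy+\frac{2e^{NY}}{\sinh N}|r|_A\le(1+\delta)t .$$

The Cauchy–Schwarz inequality gives

$$\Big(\int|1+h_0+h_1|\,d\bar P\Big)^2\le\int\frac{|1+h_0+h_1|^2}{1+h_0}\,d\bar P\le1+\frac{\|h_1\|^2}{1-\delta}.$$

As $|\varphi|\le1$, we obtain $\log|F(Gu(z))|\le(1+7\delta)t^2/2$ throughout the rectangle. Consequently the harmonic function

$$-\frac{t^2}2+(1+4\delta)t^2\Big\{\frac{\operatorname{Im}z}Y+\delta^3\operatorname{Re}(z^2+Y^2)\Big\}$$

dominates $\log|F(Gu(z))|$ on all four sides, and hence also at $z=i$. Its value there is at most $-t^2/2+ty+10\delta t^2$. This proves (2.10).

*Step 2.* Let $u\ne0$ be arbitrary and $1\le k\le t^2$. Apply Cauchy's estimate to $F(zGu)$ on the circle $|z|=k/(t\mathcal N(u))$, where (2.10) is available. Since $(ex/k)^k\le e^x$ for $x\ge0$,

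$$|F_k(Gu)|\le\varepsilon\exp\{t\mathcal N(u)+10\delta t^2\}.$$

This also holds for $k=0$. By (2.2) and (2.4),

$$\sum_{k\le t^2}\Big|\int\varphi L_k\,d\bar P^n\Big|\le(t^2+1)\,e^{t^4/n+10\delta t^2}\,\varepsilon\,Ee^{t\mathcal N(\xi)}. \tag{2.11}$$

*Step 3.* We bound the last expectation. The $|\cdot|_A$-unit sphere of the complex range of $\Pi$ has a $\delta$-net whose size is bounded in $n$. With $x$ ranging over this net,

$$|\Pi\xi|_A\le(1-\delta)^{-1}\max_x\operatorname{Re}x^*A(\xi-\mathbf 1).$$

Each variable in the maximum is a sum of independent centered terms. By (2.9) the terms are uniformly $O(n^{-1/2})$, and their total variance is at most $(1+\delta)|Ax|^2\le(1+\delta)\lambda$. Since $t=o(\sqrt n)$, a second order expansion of each moment generating function gives

$$E\exp\Big\{\frac{t|\Pi\xi|_A}{1-\delta}\Big\}\le C\exp\Big\{\frac{(1+\delta+o(1))\lambda t^2}{2(1-\delta)^4}\Big\}.$$

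Next, with $H=(\Lambda/2\delta)A^{1/2}(I-\Pi)$,

$$t\Lambda|\xi-\Pi\xi|_A/\delta\le t^2+|H(\xi-\mathbf 1)|^2 .$$

The Hilbert–Schmidt norm of $H$ is bounded, and $\|H\|_{\rm op}\le\Lambda\sqrt\eta/2\delta$. Choose $\eta$ so small that Lemma 2 applies. Then $E\exp\{t\Lambda|\xi-\Pi\xi|_A/\delta\}\le Ce^{t^2}$.

Finally, $\|\xi\|_\infty/M\le\delta$. By Hölder's inequality, there is an absolute constant $C_0$ such that for large $n$

$$Ee^{t\mathcal N(\xi)}\le\exp\{(\lambda+C_0\delta)t^2/2\}.$$

Thus (2.11) is at most $\varepsilon^{1-\lambda-(C_0+20)\delta-o(1)}$. By Lemma 3 with $\theta=\lambda_\infty+\delta$, the terms with $k>t^2$ contribute at most $C\theta^{t^2/2}\le C\varepsilon^{1-\theta}$. As $\delta$ is arbitrary, the upper bound follows.

*Lower bound.* If $\lambda_\infty=0$, take $\varphi\equiv\varepsilon$. Otherwise the function $v$ in (2.8) is bounded uniformly in $n$. Fix $0<\delta<\frac1{20}$, and now define $t$ by $\varepsilon=e^{-(1-7\delta)t^2/2}$.

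Form a random set $I$ by including each index independently with probability $\delta$. Let $\Omega$ be the event that

$$\frac{\delta n}2\le|I|\le2\delta n,\qquad\Big|\sum_{j\in I}v(Z_j)\Big|\le\delta^2n,\qquad\Big|\sum_{j\in I}\big(v^2(Z_j)-1\big)\Big|\le\delta^2n .$$

Averaging over $I$, define the symmetric complex function

$$\varphi=E_I\Big[1_\Omega\exp\Big\{\frac{it}{\sqrt n}\sum_{j\notin I}v(Z_j)\Big\}\Big].$$

We use the expansion $\log|Ee^{isW}|=-\frac12s^2\operatorname{Var}W+O(|s|^3)$ as $s\to0$. It holds uniformly over variables $W$ with a common bound, and here $t^3/\sqrt n=o(t^2)$.

Under $Q^n$, condition on $I$. The two factors in the bracket are then independent. If $|Qv|>3\delta$ or $|Qv^2-1|>3\delta$, Hoeffding's inequality bounds the conditional probability of $\Omega$ by $2e^{-cn}$. Otherwise $\operatorname{Var}_Qv\ge1-4\delta$, and $\Omega$ requires $n-|I|\ge(1-2\delta)n$. So for large $n$ and all $Q$,

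$$|E_Q\varphi|\le2e^{-cn}+e^{-(1-6\delta-o(1))t^2/2}\le\varepsilon .$$

Under $\mathbf P$, the two sums in the definition of $\Omega$ have independent bounded terms and mean 0. So $\Omega$ fails with probability at most $Ce^{-cn}$. The sum $n^{-1/2}\sum_j1_{\{j\notin I\}}v(Z_j)$ also has independent terms, and its variance is $(1-\delta)-(1-\delta)^2\lambda\le1-\lambda+2\delta$. Hence

$$|E_{\mathbf P}\varphi|\ge e^{-(1-\lambda+2\delta+o(1))t^2/2}-Ce^{-cn}.$$

The last term is negligible because $t^2=o(n)$. Multiply $\varphi$ by a suitable constant of modulus 1, take the real part, and let $\delta\to0$. □

**3. Extension to regression and to higher order accuracy.** Let $\mathcal P$ be a class of laws with densities relative to a common measure. Assume that there are a function $q$ and positive constants $M$ and $c_0$ such that, for all densities $p$ and $\tilde p$ in the class,

$$p\le q,\qquad\int q\le M,\qquad\int\min(p,\tilde p)\ge c_0. \tag{3.1}$$

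The main example is the regression model

$$Z_i=(X_i,Y_i),\qquad Y_i=m(X_i,\beta)+\sigma_i(X_i)\,e_i. \tag{3.2}$$

Here the $X_i$ are i.i.d. The $e_i$ are i.i.d., independent of the $X_i$, with a density $f$ that is unimodal about 0. The $\sigma_i(\cdot)$ are arbitrary measurable functions with values in $[\sigma_-,\sigma_+]\subset(0,\infty)$. For $\sigma$ in this interval,

$$\sigma_+^{-1}f(y/\sigma_-)\le\sigma^{-1}f(y/\sigma)\le\sigma_-^{-1}f(y/\sigma_+).$$

So for each fixed $\beta$, $f$ and covariate law, (3.1) holds with $M=1/c_0=\sigma_+/\sigma_-$. These constants involve neither the function $m$ nor the dimension of $X_i$.

THEOREM 4 (Robustness is equivalent to i.i.d. exactness). *Assume* (3.1). *Let $\varphi$ be symmetric with values in $[0,1]$, and let $\alpha\in[0,1]$. Let $\varepsilon_{\rm iid}$ be the supremum of $|E_Q\varphi-\alpha|$ over finite mixtures $Q$ of members of $\mathcal P$. Let $\varepsilon_{\rm het}$ be the supremum of $|E_{\mathbf P}\varphi-\alpha|$ over $P_1,\dots,P_n\in\mathcal P$. Then*

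$$\varepsilon_{\rm iid}\le\varepsilon_{\rm het}\le C\varepsilon_{\rm iid}^{\gamma},$$

*where $C$ and $\gamma>0$ depend only on $M$ and $c_0$.*

THEOREM 5 (Pointwise exactness). *Let $R_1,\dots,R_d$ be fixed laws, no two of them mutually singular. Let $\varphi_n$ be symmetric with values in $[0,1]$, and suppose that $E_Q\varphi_n\to\alpha$ for each fixed mixture $Q$ of the $R_j$. For nonnegative integers $\mathbf n=(n_1,\dots,n_d)$ with sum $n$, let $E_{\mathbf n}$ refer to an independent sample with $n_j$ observations from $R_j$. Then for every $\delta>0$, the proportion of vectors $\mathbf n$ with $|E_{\mathbf n}\varphi_n-\alpha|>\delta$ tends to 0.*

THEOREM 6 (Higher order accuracy). *Let $\lambda\le\lambda_0<1$. Let $\varphi$ be symmetric and let $\psi$ be an $\mathbb R^d$-valued function of one observation. Suppose that $\nu$, $\|\varphi\|$ and $\bar P|\psi|^2$ are at most $B$. Suppose also that, for some real $\alpha$ and some $a,\varepsilon\in[0,1]$,*

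$$|E_Q\varphi-\alpha-a\,b(Q\psi)|\le\varepsilon\qquad\text{for all }Q\in\mathcal H. \tag{3.3}$$

*Here $b$ and its partial derivatives up to order $D\ge1$ are continuous and bounded by $B$ on a neighborhood of $\{Q\psi:Q\in\mathcal H\}$. Then*

$$|E_{\mathbf P}\varphi-E_{\bar P}\varphi|\le C\Big\{\frac an+\big(\varepsilon+n^{-D/2}\big)^\gamma\Big\},$$

*where $\gamma=(1-\lambda_0)/40$ and $C$ depends only on $\lambda_0$, $B$, $d$ and $D$.*

In model (3.2), Theorem 4 turns the remark of Liu and Singh into a characterization. A symmetric confidence procedure is uniformly asymptotically exact under heterogeneous errors *if and only if* it is so for i.i.d. pairs drawn from the mixtures. Mixing preserves the restrictions that identify $\beta$, such as a zero conditional mean or median of the error. The statement therefore covers nonlinear least squares, $L_1$ regression and $M$-estimation. It applies equally to the paired bootstrap, the delete-$d$ jackknife for any $d$, subsampling and iterated versions of these.

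The theorem also locates the failure of type E. The classical bootstrap already fails for i.i.d. pairs when the error variance depends on the covariates. If the $\sigma_i$ in (3.2) are unequal constants, the error is independent of the covariate under every mixture. In that case any symmetric procedure that is uniformly exact for such i.i.d. errors is robust.

Many bootstrap theorems are stated only for a fixed distribution. Theorem 5 shows that, with finitely many overlapping subpopulations, such a statement for all the mixtures already implies exactness for almost all compositions of the sample.

Theorem 6 shows that procedures with regular expansions escape the loss in Theorem 3. Suppose that for every $K$ the i.i.d. coverage equals

$$\alpha+n^{-r}b_{n,K}(Q\psi_K)+O(n^{-K})$$

uniformly over $\mathcal H$. Suppose that $\bar P|\psi_K|^2$, $b_{n,K}$ and each derivative of $b_{n,K}$ are bounded in $n$, and that the array satisfies the conditions of Theorem 1(i). Taking $K$ and $D$ large, we obtain

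$$E_{\mathbf P}\varphi_n=E_{\bar P}\varphi_n+O(n^{-r-1}).$$

So the heterogeneous sample has coverage error $O(n^{-r})$, with the same leading term as an i.i.d. sample from $\bar P$. This is the phenomenon found by Liu (1988), at an arbitrary order $r$. The Edgeworth theory for the bootstrap-$t$ and the iterated bootstrap produces expansions of this form [Hall (1992)]. Their uniformity over $\mathcal H$ is a hypothesis here, but checking it involves only i.i.d. samples. With $a=1$ and $\varepsilon\to0$, the theorem likewise carries over a limiting power or normalized mean square error that satisfies its hypotheses.

PROOF OF THEOREM 4. If $Q$ is a finite mixture, then $Q^n$ is a mixture of products of members of $\mathcal P$. This gives the first inequality.

For the second, let $p_i$ be the density of $P_i$ and $\bar p=n^{-1}\sum p_i$. Then

$$\nu\le\tau\le\frac1n\sum\int\frac{p_i^2}{\bar p}\le\int q\le M .$$

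If $\lambda>0$, take $v$ as in (2.8). For all $i$ and $j$,

$$\operatorname{Var}_{P_i}v+\operatorname{Var}_{P_j}v\ge\int\big\{(v-P_iv)^2+(v-P_jv)^2\big\}\min(p_i,p_j)\ge\frac{c_0}2(P_iv-P_jv)^2 .$$

Averaging over $i$ and $j$ gives $2(1-\lambda)\ge c_0\lambda$. Now apply Theorem 2 to $\varphi-\alpha$ with $\lambda_0=2/(2+c_0)$. □

PROOF OF THEOREM 5. The class $\{R_j\}$ satisfies (3.1) with $M=d$. By the preceding proof, $\tau\le d$ and $\lambda$ is bounded away from 1, uniformly in $\mathbf n$.

For $w$ in the unit simplex, put $Q(w)=\sum w_jR_j$ and $p_n(w)=E_{Q(w)}\varphi_n-\alpha$. By dominated convergence, $\int|p_n|\,dw\to0$. Fix $a>0$. On $\{\min w_j\ge a\}$ the score of one observation is bounded. By the Cauchy–Schwarz inequality, $p_n$ is Lipschitz there with constant $O(\sqrt n)$.

For admissible $u$ we have $E\,n\|Gu\|^2\le\tau/4$. Markov's inequality and the last sentence of Theorem 2 give, for every $K>0$,

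$$|E_{\mathbf n}\varphi_n-\alpha|\le C\big(\varepsilon_{\mathbf n,K}+d/K^2\big)^\gamma. \tag{3.4}$$

Here $\varepsilon_{\mathbf n,K}$ is the supremum of $|E_Q\varphi_n-\alpha|$ over mixtures with $n\chi^2(Q\|\bar P)\le K^2$, and $\bar P=Q(\mathbf n/n)$.

Such a $Q$ is within $K/\sqrt n$ of $\bar P$ in $L^1$. The linear map $w\mapsto\sum w_jR_j$ has a bounded right inverse on its range. So if $\min n_j\ge2an$ and $n$ is large, then $Q=Q(w)$ for a point $w$ of the simplex with $|w-\mathbf n/n|\le C_1K/\sqrt n$, where $C_1$ depends only on the $R_j$.

Fix $\delta'>0$, and suppose in addition that $\varepsilon_{\mathbf n,K}>\delta'$. By the Lipschitz bound, the integral of $|p_n|$ over the ball of radius $(C_1K+1)/\sqrt n$ about $\mathbf n/n$ is at least $cn^{-(d-1)/2}$. Each $w$ lies in $O(n^{(d-1)/2})$ of these balls. The number of such $\mathbf n$ is therefore

$$O(n^{d-1})\int|p_n|\,dw=o(n^{d-1}).$$

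Choose $K$ and $\delta'$ so that $C(\delta'+d/K^2)^\gamma\le\delta$. The total number of vectors $\mathbf n$ is of order $n^{d-1}$, and those with $\min n_j<2an$ form a limiting proportion $O(a)$. Letting $a\to0$ completes the proof. □

PROOF OF THEOREM 6. By Lemma 3, $\|L\|\le C$. Hence we may assume $n\ge D$. Let $T$ be the Taylor polynomial of $b$ of degree $D-1$ at $\bar P\psi$.

A monomial of degree $j$ in the coordinates of $Q\psi-\bar P\psi$ has an unbiased estimator under every $Q\in\mathcal H$. It is the $U$-statistic whose kernel is the symmetrized product of the corresponding coordinates of $\psi-\bar P\psi$, evaluated at $j$ different observations. This statistic is completely degenerate under $\bar P$, so its norm is at most $Cn^{-j/2}$. Let $\hat T$ be the resulting unbiased estimator of $T(Q\psi)$, and put $\varphi_0=\alpha+a\hat T$. Taking $Q=\bar P$ in (3.3) shows that $|\alpha|\le C$. Thus $\|\varphi-\varphi_0\|\le C$, and

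$$|E_Q(\varphi-\varphi_0)|\le\varepsilon+C|Q\psi-\bar P\psi|^D\qquad(Q\in\mathcal H).$$

For admissible $u$,

$$Q_u\psi-\bar P\psi=\frac1n\sum u_i(P_i\psi-\bar P\psi),\qquad\sum|P_i\psi-\bar P\psi|^2\le nB .$$

Hoeffding's inequality gives $E|Q_u\psi-\bar P\psi|^D\le Cn^{-D/2}$. By the last sentence of Theorem 2,

$$|E_{\mathbf P}(\varphi-\varphi_0)|\le C\big(\varepsilon+n^{-D/2}\big)^\gamma .$$

The linear terms of $\hat T$ have mean 0 under $\mathbf P$. A term of degree $j\ge2$ has mean at most $C\|L\|n^{-j/2}\le C/n$ in absolute value. So $E_{\mathbf P}\varphi_0=\alpha+a\,b(\bar P\psi)+O(a/n)$. Using (3.3) at $Q=\bar P$ once more finishes the proof. □

REMARK 1. Suppose that a fixed design has $k$ distinct points, and that the error laws at each point come from a class satisfying (3.1). Let the procedure be symmetric within each group of replicates. Suppose its error is at most $\varepsilon$ whenever each group is i.i.d. from a mixture of its own class. Apply Theorem 4 to one group at a time, with the other groups integrated out. This bounds the error under heterogeneity by $C\varepsilon^{\gamma^k}$.

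If instead all the design points are distinct, the laws of the pairs $(x_i,Y_i)$ are mutually singular. Then $\nu=n-1$, and Theorem 1(ii) shows that exactness for i.i.d. pairs does not by itself imply robustness. For such designs some structure of the procedure must be used, as in the representations of Liu and Singh (1992).

REMARK 2. Exactness cannot be replaced by conservativeness. Let $n$ be even and $Z_i=\pm1$, with half of the means equal to $\sqrt\lambda$ and half equal to $-\sqrt\lambda$, where $0<\lambda<1$. Consider the test that rejects when $|\sum Z_i|\le c\sqrt n$. Its largest rejection probability over i.i.d. samples from $\mathcal H$ tends to $2\Phi(c)-1$. Under $\mathbf P$ the limit is the larger number $2\Phi(c/\sqrt{1-\lambda})-1$. This example also shows that contiguity alone does not preserve a level.

REMARK 3. Two questions remain open. Theorem 1 does not classify the arrays with $\nu$ bounded and $\lambda\to1$ in which a few laws stand out, so that $\max A_{ii}\not\to0$. We also do not know the best exponent in Theorem 2 when only $\nu$, and not $\max_i\chi^2(P_i\|\bar P)$, is bounded. By Theorems 2 and 3 it lies between $(1-\lambda_0)/40$ and $1-\lambda_0$.
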